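\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Splitting Rules for Global Optimization of Lipschitz Continuous Functions in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound methods for Lipschitz optimization split the domain into convex cells and bound the objective on each cell from one evaluation. Gokcesu and Gokcesu showed that a predetermined bisection of boxes has average regret of minimax order on $[0,1]^n$. We ask how close the guarantee of any such method can come to the deterministic minimax regret itself. For methods that do not know the time horizon, the answer is a factor $1+\Theta(\log n/\sqrt n)$. This factor is attained by a predetermined rule of very uneven hyperplane cuts, and the lower bound holds for arbitrary convex cells. Equal-volume bisection loses a constant factor whatever hyperplanes it uses, while a known horizon allows the factor $1+O(\log n/n)$. In geometric terms, the least covering density that nested convex partitions can maintain at all small scales is $\exp(\Theta(\sqrt n\log n))$.
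\end{abstract}

\section{Introduction}

Each evaluation of an $L$-Lipschitz function gives a lower bound on the function nearby. The Piyavskii--Shubert algorithm \cite{piyavskii,shubert} minimizes the envelope of all these bounds. Branch-and-bound methods \cite{horst,munos} avoid the envelope. They keep a partition of the domain, score each cell from a single evaluation, and split the most promising cell.

Gokcesu and Gokcesu \cite{gokcesu} studied the average regret of such a method on $[0,1]^n$. They start from a box whose sides are in geometric progression with ratio $2^{1/n}$, so that every bisection shrinks the radius by exactly $2^{-1/n}$. Their rule is fixed in advance and is equally good at every scale. For $n\ge2$, it has average regret $O(L\sqrt n\,T^{-1/n})$ at every horizon $T$, which is the minimax order. Ozaki and Liu \cite{ozaki} recently proved the bound $3L\sqrt n\,T^{-1/n}$ for the Piyavskii--Shubert algorithm, with a randomized lower bound of the same order. The cost of error certificates is characterized in \cite{bachoc,zhao}, up to dimension-dependent factors in the number of queries.

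Worst-case Lipschitz optimization is a ball covering problem \cite{sukharev}. Space has ball coverings of density $O(n\log n)$ \cite{rogers57}, whereas the circumscribed balls of boxes have exponential density. However, thin coverings do not come with a way of splitting their cells into the cells of the next thin covering. Division by successive hyperplane cuts is the subject of Conway's fried potato problem. It is solved for the inradius \cite{bezdek}, while the upper bound for the diameter in \cite{canete} uses a grid of boxes. Cell shape is also a known source of loss in tree-structured vector quantization \cite{gray}.

This raises a question about the construction of \cite{gokcesu}: how good can a splitting rule be at all scales simultaneously? Let $\omega_n$ be the volume of the unit ball, and let
\begin{align*}
\rho_T=(\omega_nT)^{-1/n}=(1+o(1))\sqrt{\frac{n}{2\pi e}}\,T^{-1/n}\qquad(n\to\infty).
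\end{align*}
No deterministic algorithm has worst-case average regret below $L\rho_T$. For large $T$, we obtain the following ratios between $L\rho_T$ and the regret that the scores can certify.
\begin{center}
\begin{tabular}{lll}
\hline
Branch-and-bound method & Certified regret divided by $L\rho_T$ & \\
\hline
Boxes & at least $\sqrt{\pi e/2}-o(1)\approx2.07$ & Section \ref{sec:boxes}\\
Equal-volume bisection, unknown horizon & at least $1+c$ & Theorem \ref{thm:lower}\\
Best convex cells, unknown horizon & $1+\Theta(\log n/\sqrt n)$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
Best hyperplane cuts, known horizon & $1+O(\log n/n)$ & Theorem \ref{thm:known}\\
\hline
\end{tabular}
\end{center}

Our rule peels caps off a ball. It borrows from the covering of a ball shell by shell \cite{rogers63}, from random carving and its padding analysis \cite{charikar,andoni}, and from codes that repeatedly move a center toward a well correlated direction \cite{no}. The main additional step is to prevent the losses of successive peelings from accumulating. Our lower bound uses Eldan's stochastic localization \cite{eldan}, in its Gaussian channel form \cite{alaoui}, to charge a cost to every level of a convex hierarchy.

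\section{Preliminaries}

Throughout, $n$ exceeds a sufficiently large absolute constant. The letters $c$ and $C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, are positive and absolute. Logarithms are natural. We write $B(z,\varepsilon)$ for a closed Euclidean ball and $B=B(0,1)$.

\subsection{Problem definition}

Let $\Omega=[0,1]^n$, and let $f:\Omega\to\mathbb R$ satisfy $|f(x)-f(y)|\le L\norm{x-y}$ for a known $L>0$. In round $t$, a deterministic algorithm chooses $x_t\in\Omega$ from its past observations and observes $f(x_t)$. Its average regret is
\begin{align*}
r_T=\frac1T\sum_{t=1}^Tf(x_t)-\min_{x\in\Omega}f(x).
\end{align*}
A \emph{cell} is a compact convex set with nonempty interior. A \emph{partition} is a finite family of cells with disjoint interiors and union $\Omega$.

\begin{definition}\label{def:bb}
A branch-and-bound algorithm holds, after round $t$, a partition $\cP_t$ with at most $t+1$ cells that refines $\cP_{t-1}$, where $\cP_0=\{\Omega\}$. Its lowest score and its certified average regret are
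\begin{align*}
s_t=\min_{K\in\cP_t}\ \max_{i\le t}\Big(f(x_i)-L\max_{y\in K}\norm{y-x_i}\Big),
\qquad
\bar r_T=\frac1T\sum_{t=1}^Tf(x_t)-s_T.
\end{align*}
An algorithm $\mathcal A$ is horizon-free if it does not depend on $T$. In that case, we set
\begin{align*}
\kappa(\mathcal A)=\limsup_{T\to\infty}\ \sup_f\frac{\bar r_T}{L\rho_T}.
\end{align*}
It is $\beta$-balanced if all its refinements are made by splitting cells in two, with each part receiving at least a fraction $\beta$ of the volume.
\end{definition}

Each cell thus receives the best lower bound that any one evaluation provides. The sequence $s_t$ is nondecreasing and never exceeds $\min f$, so $r_T\le\bar r_T$. The algorithm of \cite{gokcesu} fits this definition once its boxes are intersected with $\Omega$. Its analysis compares each evaluation with the current lowest score, so it is in fact a bound on $\bar r_T$.

\subsection{Boxes vs Balls}\label{sec:boxes}

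Stirling's formula gives
\begin{align}
\frac1n\Big(\frac{2\pi e}{n}\Big)^{n/2}\le\omega_n\le\Big(\frac{2\pi e}{n}\Big)^{n/2}.\label{eq:stirling}
\end{align}
We recall the lower bound of \cite{sukharev,gokcesu}. Run any deterministic algorithm on $f\equiv0$. By volume, some $y\in\Omega$ is at distance at least $\rho_T$ from all $T$ queries. The function $L\min(0,\norm{x-y}-\rho_T)$ gives the same observations, and its average regret is $L\rho_T$.

For a branch-and-bound algorithm run on $f\equiv0$, every cell of $\cP_T$ lies in a ball of radius $\bar r_T/L$. Some cell has volume at least $1/(T+1)$. If it is a box, its half-diagonal is at least $\frac12\sqrt n(T+1)^{-1/n}$ by the AM--GM inequality. Hence, boxes lose a factor of at least $\sqrt{\pi e/2}-o(1)$. To do better, the cells must fill more of their enclosing balls.

\begin{definition}
An $(\varepsilon,D)$-partition is a partition with at most $D/(\omega_n\varepsilon^n)$ cells, each contained in a ball of radius $\varepsilon$. We call $D$ its density.
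\end{definition}

We will also use the standard bounds on the normalized measure $p$ of a spherical cap of angular radius $\alpha\le\pi/2$:
\begin{align}
\frac{\sin^{n-1}\alpha}{2n}\le p\le\sin^{n-1}\alpha.\label{eq:cap}
\end{align}
They follow by comparing the cap with its flat base and with the hemisphere over that base, using $\omega_n\le2\omega_{n-1}$.

\section{The Algorithm}\label{sec:algorithm}

A \emph{splitting rule} is an infinite binary tree, fixed in advance. Each node $a$ carries a cell $K_a$, a point $x_a\in\Omega$ and a radius $v_a$ with $K_a\subset B(x_a,v_a)$. The root cell is $\Omega$. The cells of the two children of $a$ are the two sides of a hyperplane cut of $K_a$, and their radii are at most $v_a$. Given a rule, the algorithm is as follows.

\begin{enumerate}
\item Start with a candidate list that contains only the root.
\item Remove a candidate $a$ of lowest score (initially the root), and query $x_a$.\label{step:query}
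\item Add both children of $a$ to the list, each with the score $f(x_a)-Lv_a$.
\item For the next $n-1$ rounds, query the best point found so far.\label{step:repeat}
\item Go back to Step \ref{step:query}.
\end{enumerate}

\begin{remark}
The cells of the candidates form the partition $\cP_t$. The selection and the scores are those of \cite{gokcesu}. Step \ref{step:repeat} makes the higher cost of the exploratory queries negligible, and it costs only a factor $n^{1/n}$ in resolution.
\end{remark}

We now describe the cuts. For an integer $1\le q\le n^4$ and $0\le k\le q$, let
\begin{align*}
h_k=\sqrt{k/n},\qquad\lambda_k=\sqrt{1+k/n},\qquad\lambda=\lambda_q,\qquad A=(q+1)n^3.
\end{align*}

\begin{definition}\label{def:peel}
A pattern consists of lists $U_1,\dots,U_q$, where $U_k$ has $M_k=\lfloor n^3\lambda_k^n\rfloor$ unit vectors and
\begin{align}
\max_{u\in U_k}\ip uy>h_k\quad\text{whenever }\norm y\ge\lambda_{k-1}.\label{eq:complete}
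\end{align}
To peel a cell $K\subset B(z,\lambda\varepsilon)$, go through $U_q,U_{q-1},\dots,U_1$ in this order. For each $u\in U_k$ in turn, cut off the part of the remainder on which $\ip u{y-z}\ge h_k\varepsilon$, and give this piece the center $z'=z+h_k\varepsilon u$. The final remainder is a piece with $k=0$ and center $z'=z$. If a hyperplane misses the interior of the remainder, no cut is made, and the whole remainder is assigned to the side on which it lies.
\end{definition}

\begin{lemma}\label{lem:peel}
Peeling produces at most $A\lambda^n$ pieces. A piece with index $k$ and center $z'$ lies in $B(z',\varepsilon)$, and its points satisfy
\begin{align}
\norm{y-z'}^2\le\norm{y-z}^2-h_k^2\varepsilon^2.\label{eq:power}
\end{align}
Moreover, independent uniform unit vectors form a pattern with probability at least $1/2$.
\begin{proof}
The count follows from $M_k\le n^3\lambda^n$, and \eqref{eq:power} follows by expanding the square. By \eqref{eq:complete}, the remainder lies in $B(z,\lambda_k\varepsilon)$ when $U_k$ is reached, and in $B(z,\varepsilon)$ at the end. Since $\lambda_k^2-h_k^2=1$, each piece lies in $B(z',\varepsilon)$.

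For the last claim, it suffices to check \eqref{eq:complete} on the sphere of radius $\lambda_{k-1}$. With $\eta=1/(3n\lambda)$, this sphere has an $\eta$-net of at most $(3\lambda/\eta)^n\le n^{5n}$ points. We have $\lambda_{k-1}^2-(h_k+\eta)^2\ge1-2/n$. For a net point $y$, \eqref{eq:cap} therefore gives
\begin{align*}
\Prob\big(\ip uy>h_k+\eta\big)\ge\frac{(1-2/n)^{(n-1)/2}}{2n\lambda_k^{n-1}}\ge\frac1{6n\lambda_k^n}.
\end{align*}
The probability that some net point has no such $u$ in its list is at most $qn^{5n}e^{-n^2/7}\le1/2$.
\end{proof}
\end{lemma}

A \emph{random pattern} consists of independent uniform unit vectors conditioned on \eqref{eq:complete}. Its law is rotation invariant.

\begin{definition}\label{def:rule}
Let $q=\lceil\sqrt n\log n\rceil$ and $\varepsilon_j=\frac12\sqrt n\,\lambda^{-j}$, and fix one pattern for each $j\ge1$. Let $\cQ_0=\{\Omega\}$, with the midpoint of $\Omega$ as center. Obtain $\cQ_{j+1}$ by peeling every cell of $\cQ_j$, in the ball $B(z,\varepsilon_j)$ around its center, with pattern $j+1$. The peeling rule is the binary tree of all cuts made. A node that is cut during the peeling in $B(z,\varepsilon_j)$ has $v_a=\varepsilon_j$, and $x_a$ is the projection of $z$ onto $\Omega$.
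\end{definition}

This is a splitting rule. Projection does not increase distances to points of $\Omega$, and every cell is eventually cut because $\varepsilon_j\to0$. The patterns will be chosen in Lemma \ref{lem:hierarchy}.

\begin{remark}
The rule depends on neither $f$, $L$ nor $T$. Each of its patterns has $\exp(O(\sqrt n\log n))$ vectors. Our results concern the number of queries, and we do not claim a running time polynomial in $n$.
\end{remark}

\section{Average Regret analysis}

\subsection{Upper bounds}

For a splitting rule, let $v(i)$ be its $i$-th largest radius, that is, the supremum of all $v$ such that at least $i$ nodes have $v_a\ge v$.

\begin{lemma}\label{lem:regret}
With $I=\lceil T/n\rceil$, the algorithm satisfies
\begin{align*}
\bar r_T\le\frac{(n+3)L}{T}\sum_{i=1}^Iv(\lceil i/2\rceil).
\end{align*}
\begin{proof}
Let $a_1,\dots,a_I$ be the selected nodes, let $a_{I+1}$ be the node that would be selected next, and let $p_i$ be the parent of $a_{i+1}$. After the $i$-th split, $a_{i+1}$ has the lowest score in the list. Since $s_t$ is nondecreasing,
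\begin{align*}
f(x_{p_i})-s_T\le Lv_{p_i},\qquad1\le i\le I.
\end{align*}
No node occurs more than twice among the $p_i$. Hence, the best of the first $i$ exploratory queries exceeds $s_T$ by at most $Lv(\lceil i/2\rceil)$. This bounds each of the $n-1$ repetitions that follow.

The balls of $p_i$ and $a_{i+1}$ intersect, so $f(x_{a_{i+1}})-s_T\le3Lv_{p_i}$. Also, $a_1=p_1$. Thus, the exploratory queries contribute at most $4L\sum_{i\le I}v_{p_i}\le4L\sum_{i\le I}v(\lceil i/2\rceil)$.
\end{proof}
\end{lemma}

By Lemma \ref{lem:peel}, one peeling multiplies the density by at most $A$. If this loss accumulated over all levels, it would spoil even the exponent of $T$. The next two lemmas show that old losses are forgotten. The first counts the descendants of a cell by the volume near the cell, rather than by the volume of its ball.

\begin{lemma}\label{lem:count}
Let $J\ge1$, $\Lambda=\lambda^J$ and let $K\subset B(z,\Lambda\varepsilon)$ be a cell. Peel $K$, then all its pieces, and so on, with $J$ independent random patterns. The number $N$ of final pieces satisfies
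\begin{align*}
\E N\le A^J(\Lambda+5)\left(e^3\,\frac{\vol(K+2\varepsilon B)}{\omega_n\varepsilon^n}+(4n)^n\right).
\end{align*}
\begin{proof}
Take $z=0$ and $\varepsilon=1$. An \emph{address} specifies, for each stage $i$, an index $k_i\in\{0,\dots,q\}$ and, if $k_i\ge1$, a position in the list $U_{k_i}$ of that stage. Let $u_i$ be the vector in that position, with $u_i=0$ if $k_i=0$. Whether or not a piece has this address, define its center and weight by
\begin{align*}
z'=\sum_{i=1}^J\lambda^{J-i}h_{k_i}u_i,\qquad w=\prod_{i=1}^J\lambda_{k_i}.
\end{align*}
There are $(q+1)^J$ index sequences, and one of weight $w$ has at most $n^{3J}w^n$ addresses. So, at most $A^J\xi^n$ addresses have weight at most $\xi$.

Let $w_i=\prod_{l\ge i}\lambda_{k_l}$. Then $w_i^2-w_{i+1}^2=h_{k_i}^2w_{i+1}^2\le h_{k_i}^2\lambda^{2(J-i)}$. If a piece with this address contains $y$, summing \eqref{eq:power} over the stages gives
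\begin{align*}
w^2\le1+\sum_{i=1}^Jh_{k_i}^2\lambda^{2(J-i)}\le1+\norm y^2.
\end{align*}

Let $N(x)$ count the final pieces with $\norm{z'-x}\le1$, so that $\int N(x)\,dx=\omega_nN$. Such a piece lies in $B(x,2)$. Hence, $N(x)=0$ outside $K+2B$, and only addresses with $w\le\norm x+3$ contribute to $N(x)$.

For a fixed address, the law of $z'$ is rotation invariant. When $\norm x>1$, the event $\norm{z'-x}\le1$ confines the direction of $z'$ to a cap with $\sin\alpha=1/\norm x$. By \eqref{eq:cap},
\begin{align*}
\E N(x)\le A^J(\norm x+3)^n\min\big(1,\norm x^{1-n}\big).
\end{align*}
On $K+2B$, we have $\norm x+3\le\Lambda+5$. The right side is then at most $A^J(\Lambda+5)e^3$ if $\norm x\ge n$, and at most $A^J(\Lambda+5)4^n$ otherwise. Integration gives the claim.
\end{proof}
\end{lemma}

The second lemma shows that a peeling rarely cuts a much smaller ball.

\begin{lemma}\label{lem:pad}
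Let $q\le n/100$ and $0<\sigma\le\varepsilon/n^2$. Peel a cell in $B(z,\lambda\varepsilon)$ with a random pattern. For every $x$, the expected number of pieces that meet $B(x,\sigma)$ is at most $1+n^5\sigma/\varepsilon$.
\begin{proof}
Take $z=0$ and $\varepsilon=1$. Say that $u\in U_k$ \emph{grazes} if $|\ip ux-h_k|\le\sigma$, and \emph{captures} if $\ip ux>h_k+\sigma$. Let $\pi_k$ and $p_k$ be the probabilities of these events for uniform $u$. No piece created after a capture meets $B(x,\sigma)$. So, the number of pieces meeting this ball is at most one plus the number of grazing vectors that have no capture before them in their own list. Before conditioning on \eqref{eq:complete}, list $k$ has at most $\pi_k\min(M_k,1/p_k)$ such vectors in expectation.

For $x\ne0$, the density of $\ip ux$ is
\begin{align*}
g(\xi)=\frac{\gamma_n}{\norm x}\Big(1-\frac{\xi^2}{\norm x^2}\Big)_+^{(n-3)/2},\qquad\gamma_n\le\sqrt n.
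\end{align*}
Suppose $\norm x\ge1/2$. Then $|g'/g|\le2n$ on $[0,1/4]$. This interval contains $[h_k-\sigma,h_k+\sigma+1/n]$, on which $g$ therefore varies by a factor of at most $e^4$. Hence, $\pi_k/p_k\le2e^4n\sigma$.

Suppose $\norm x<1/2$. We have $h_k-\sigma\ge0.9\sqrt{k/n}$, so $\pi_k=0$ unless $\norm x\ge0.9/\sqrt n$. In that case, $g(\xi)\le2ne^{-2(n-3)\xi^2}\le2ne^{-k}$ for $\xi\ge h_k-\sigma$. Since $M_k\le n^3e^{k/2}$, we get $\pi_kM_k\le4n^4\sigma$.

Conditioning at most doubles the expectation, so all lists together contribute at most $8qn^4\sigma\le n^5\sigma$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:hierarchy}
In Definition \ref{def:rule}, let $J$ be the least integer with $\lambda^J\ge n^7$. The patterns can be chosen so that $\cQ_j$ is an $(\varepsilon_j,e^{C\sqrt n\log n})$-partition for every $j\ge J$. Moreover, $\#\cQ_J\le n^{8n}$.
\begin{proof}
We have $J\le15\sqrt n$ and $\Lambda=\lambda^J\le2n^7$. Hence,
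\begin{align*}
F=2e^3A^J(\Lambda+5)=e^{O(\sqrt n\log n)},
\end{align*}
and $\#\cQ_J\le A^J\Lambda^n\le n^{8n}$. Group the levels into epochs of length $J$, and define
\begin{align*}
R_m=\varepsilon_{mJ},\qquad D_m=\omega_nR_m^n\,\#\cQ_{mJ},\qquad V_m(\sigma)=\sum_{K\in\cQ_{mJ}}\vol(K+\sigma B).
\end{align*}
Note that $V_m(\sigma)$ is the integral over $x$ of the number of cells meeting $B(x,\sigma)$. In particular, $V_m\ge V_{m-1}$. We claim that, whatever the earlier choices, the patterns of epoch $m\ge1$ can be chosen so that
\begin{align}
D_m&\le F\big(V_{m-1}(2R_m)+(4n/\Lambda)^nD_{m-1}\big),\label{eq:D}\\
V_m(2R_{m+d})&\le(1+2^{-d})\,V_{m-1}(2R_{m+d})\quad\text{for all }d\ge1.\label{eq:V}
\end{align}

Choose them at random, independently. By Lemma \ref{lem:count} and Markov's inequality, \eqref{eq:D} fails with probability at most $1/2$. For $\sigma=2R_{m+d}\le2n^{-7d}R_m$, applying Lemma \ref{lem:pad} at each of the $J$ levels gives
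\begin{align*}
\E V_m(\sigma)\le(1+2n^{5-7d})^JV_{m-1}(\sigma)\le(1+n^{-d})V_{m-1}(\sigma).
\end{align*}
By Markov's inequality for $V_m-V_{m-1}$, \eqref{eq:V} fails for some $d$ with probability at most $\sum_{d\ge1}(2/n)^d<1/2$. This proves the claim.

Since $R_m\le n^{-6}$ for $m\ge1$, applying \eqref{eq:V} to the earlier epochs gives
\begin{align*}
V_{m-1}(2R_m)\le(1+4R_m)^n\prod_{d\ge1}(1+2^{-d})\le6.
\end{align*}
Also, $F(4n/\Lambda)^n\le3^{-n}$, and $D_0\le3^n$ by \eqref{eq:stirling}. So, \eqref{eq:D} gives $D_m\le6F+3^{-n}D_{m-1}$, and $D_m\le7F$ for all $m\ge1$ by induction. Within an epoch, the density grows by at most $A^J$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
With the peeling rule of Lemma \ref{lem:hierarchy}, the algorithm is horizon-free. For every $L$-Lipschitz $f$ and every $T\ge n^{9n}$, it satisfies
\begin{align*}
r_T\le\bar r_T\le\Big(1+C\frac{\log n}{\sqrt n}\Big)L\rho_T.
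\end{align*}
\begin{proof}
Exactly $\#\cQ_{j+1}-1$ nodes have radius at least $\varepsilon_j$. Let $i\ge n^{8n}$ and $v(i)=\varepsilon_j$. Then $i<\#\cQ_{j+1}$, so $j+1>J$, and Lemma \ref{lem:hierarchy} gives
\begin{align*}
v(i)=\lambda\varepsilon_{j+1}\le\kappa\rho_i,\qquad\kappa=\lambda e^{C\log n/\sqrt n}=1+O\Big(\frac{\log n}{\sqrt n}\Big).
\end{align*}
For smaller $i$, we use $v(i)\le\sqrt n/2$. Since $\sum_{i\le I}\rho_i\le\frac n{n-1}I\rho_I$ and $\rho_I\le n^{1/n}\rho_T$,
\begin{align*}
\sum_{i=1}^Iv(\lceil i/2\rceil)\le n^{8n+1}+\kappa(2n)^{1/n}\frac n{n-1}\Big(\frac Tn+1\Big)\rho_T.
\end{align*}
We have $T\rho_T\ge n^{9n-9}$, so the first term is negligible. Lemma \ref{lem:regret} gives the result.
\end{proof}
\end{theorem}

If only one scale matters, a single deep peeling does much better.

\begin{theorem}\label{thm:known}
For every $\varepsilon\le1/n$, successive hyperplane cuts can produce an $(\varepsilon,n^9)$-partition. For every given $T\ge n^{9n}$, some splitting rule achieves $\bar r_T\le(1+C\log n/n)L\rho_T$ for all $f$.
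\begin{proof}
Halve the coordinates cyclically until the cells are cubes of side $\gamma\in[n\varepsilon,2n\varepsilon)$. With $q=n^4$, each cube $K$ lies in a ball of radius $n^{3/2}\varepsilon\le\lambda\varepsilon$. Moreover,
\begin{align*}
\vol(K+2\varepsilon B)\le e^4\gamma^n,\qquad(4n)^n\le\frac{\gamma^n}{\omega_n\varepsilon^n}.
\end{align*}
By Lemma \ref{lem:count} with $J=1$, some pattern peels $K$ into $O(n^{17/2})\gamma^n/(\omega_n\varepsilon^n)$ pieces. Summing over the cubes proves the first claim.

Now take $\varepsilon=n^{13/n}\rho_T$, so that there are $N\le T/n^4$ pieces. Label each halved box with its circumscribed ball, and each node cut during a peeling with the circumscribed ball of its cube. Split the final pieces further in any way, keeping their projected centers and the radius $\varepsilon$.

The $2^d$ boxes at depth $d$ have radius at most $\sqrt n\,2^{-d/n}$. Hence, the radii that exceed $\varepsilon$ sum to $O(n^{3/2}\varepsilon N)$. Lemma \ref{lem:regret} gives
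\begin{align*}
\bar r_T\le\frac{(n+3)L}T\big(I\varepsilon+O(n^{-5/2}T\varepsilon)\big)=\big(1+O(1/n)\big)\,n^{13/n}L\rho_T,
\end{align*}
which is the second claim.
\end{proof}
\end{theorem}

In particular, the deterministic minimax average regret is $(1+O(\log n/n))L\rho_T$ for $T\ge n^{9n}$. The factor $1+\Theta(\log n/\sqrt n)$ is therefore the same whether it is measured against $L\rho_T$ or against the minimax regret.

\subsection{The matching lower bound}

We observe a uniform point of $\Omega$ through Gaussian noise and measure how uncertain its cell remains. For a partition of low density, this uncertainty is close to an explicit function of the noise level. On the other hand, every convex refinement forces a deviation from that function, and these deviations add up along the hierarchy.

Convexity enters only through the following lemma. With zero on the right side, it is a familiar consequence of the transport inequality for strongly log-concave measures. We need the logarithmic gain.

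\begin{lemma}\label{lem:bary}
Let $K$ be a cell and $\tau>0$. Let $\nu$ be the probability measure on $K$ with density proportional to $e^{\ip yx-\tau\norm x^2/2}$. Let $\nu(E)=e^{-S}>0$, and let $\delta$ be the barycenter of $\nu(\cdot\mid E)$ minus that of $\nu$. Then
\begin{align*}
S-\frac\tau2\norm\delta^2\ge\frac1{24}\log(1+S).
\end{align*}
\begin{proof}
We may assume $\delta\ne0$. By Pr\'ekopa's theorem \cite{prekopa}, the marginal of $\nu$ in the direction of $\delta$ has density $e^{-\tau\xi^2/2}$ times a log-concave function. By the contraction theorem \cite{caffarelli}, it is the law of $\psi(G)$, where $G$ is standard normal and $\psi$ is nondecreasing and $\tau^{-1/2}$-Lipschitz.

Define $\theta$ by $\Prob(G>\theta)=e^{-S}$, and let $m=\E[G\mid G>\theta]$. Among events of a given probability, an upper tail has the largest conditional mean. Since $\xi/\sqrt\tau-\psi(\xi)$ is nondecreasing,
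\begin{align*}
\norm\delta\le\E[\psi(G)\mid G>\theta]-\E\psi(G)\le m/\sqrt\tau.
\end{align*}
From $dS/d\theta=m$ and $dm/d\theta=m(m-\theta)$, we obtain
\begin{align*}
\frac d{dS}\Big(S-\frac{m^2}2\Big)=1-m(m-\theta)=\operatorname{Var}(G\mid G>\theta).
\end{align*}
As $m\to0$ when $S\to0$, it follows that $m^2\le2S$. The conditional density of $G$ is bounded by $\max(m,1)$, whose square is at most $2(1+S)$. A density bounded by $M$ has variance at least $1/(12M^2)$. So, the derivative above is at least $1/(24(1+S))$, and we integrate.
\end{proof}
\end{lemma}

Let $X$ be uniform on $\Omega$, and let $Y_\tau=\tau X+W_\tau$ for an independent standard Brownian motion $W$. Given the observations up to time $\tau$, the law of $X$ is
\begin{align*}
\mu_\tau(E)=\frac{Z_\tau(E)}{Z_\tau(\Omega)},\qquad Z_\tau(E)=\int_Ee^{\ip{Y_\tau}x-\tau\norm x^2/2}\,dx.
\end{align*}
Write $\cP[X]$ for the almost surely unique cell of $\cP$ containing $X$. Its conditional entropy given $Y_\tau$ is $H_\tau(\cP)=-\E\log\mu_\tau(\cP[X])$. If $\cP'$ refines $\cP$, the \emph{surprise} of this refinement is
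\begin{align*}
S_\tau=\log\frac{\mu_\tau(\cP[X])}{\mu_\tau(\cP'[X])}\ge0,\qquad\text{so that}\qquad\E S_\tau=H_\tau(\cP')-H_\tau(\cP).
\end{align*}

\begin{lemma}\label{lem:surprise}
For every refinement, all $0<\tau_0\le\tau$ and all $\xi>0$,
\begin{align}
\tau\E S_\tau-\tau_0\E S_{\tau_0}&\ge\frac1{24}\int_{\tau_0}^\tau\E\log(1+S_u)\,du,\label{eq:drift}\\
\Prob\Big(1+S_\tau\ge\frac{\tau_0\xi}{2\tau}\Big)&\ge\frac12\Prob(S_{\tau_0}\ge\xi),\label{eq:persist}\\
\E S_\tau^2&\le2\E S_0^2+4.\label{eq:moment}
\end{align}
\begin{proof}
Let $b_u(E)$ be the barycenter of $\mu_u(\cdot\mid E)$. By It\^o's formula,
\begin{align*}
d\log Z_u(E)=\ip{b_u(E)}{dY_u}-\tfrac12\norm{b_u(E)}^2du.
\end{align*}
Fix $E\in\cP'$ with parent cell $K\in\cP$, and condition on $X\in E$. Under this conditioning, $\tilde W_u=Y_u-\int_0^ub_{u'}(E)\,du'$ is a Brownian motion in the filtration of $Y$, by the innovation theorem \cite{liptser}. Let $\delta_u=b_u(E)-b_u(K)$, which is bounded. Since $S_u=\log Z_u(K)-\log Z_u(E)$,
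\begin{align*}
dS_u=-\ip{\delta_u}{d\tilde W_u}-\tfrac12\norm{\delta_u}^2du.
\end{align*}
Thus, $uS_u$ has drift $S_u-\frac u2\norm{\delta_u}^2$. Lemma \ref{lem:bary} and averaging over $E$ give \eqref{eq:drift}.

Next, consider the bounded process $\Phi_u=\exp(-uS_u/(2\tau-u))$ on $[\tau_0,\tau]$. By It\^o's formula, its drift is
\begin{align*}
-\frac{2\tau\Phi_u}{(2\tau-u)^2}\Big(S_u-\frac u2\norm{\delta_u}^2\Big)\le0.
\end{align*}
So, given $X\in E$ and $S_{\tau_0}\ge\xi$, the mean of $\Phi_\tau=e^{-S_\tau}$ is at most $e^{-\tau_0\xi/(2\tau)}$. By Markov's inequality, $1+S_\tau<\tau_0\xi/(2\tau)$ has conditional probability at most $1/e$. This gives \eqref{eq:persist}.

Finally, remove the conditioning, and let $K_E$ be the parent cell of $E$. Then
\begin{align*}
\E e^{S_\tau-S_0}=\sum_{E\in\cP'}\E[\mu_\tau(K_E)]\frac{\vol E}{\vol K_E}=1.
\end{align*}
Hence, $\Prob(S_\tau-S_0>\xi)\le e^{-\xi}$ and $\E(S_\tau-S_0)_+^2\le2$, which gives \eqref{eq:moment}.
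\end{proof}
\end{lemma}

\begin{lemma}\label{lem:entropy}
For an $(\varepsilon,e^\Delta)$-partition $\cP$ and every $\tau>0$,
\begin{align*}
-\frac{3n}{\sqrt\tau}\le H_\tau(\cP)-\frac n2\log\Big(1+\frac n{\tau\varepsilon^2}\Big)\le\Delta+\log n.
\end{align*}
\begin{proof}
Let $\sigma=\tau^{-1/2}$, $Q=\cP[X]$ and $Y'=Y_\tau/\tau=X+\sigma G$, with $G$ standard normal in $\mathbb R^n$. Writing $\mathsf h$ for differential entropy,
\begin{align*}
H_\tau(\cP)=H(Q)+\mathsf h(Y'\mid Q)-\mathsf h(Y').
\end{align*}
We have $H(Q)\le\Delta-\log(\omega_n\varepsilon^n)$ and $\mathsf h(Y')\ge\mathsf h(X)=0$. Gaussians maximize entropy for a given second moment, so $\mathsf h(Y'\mid Q)\le\frac n2\log(2\pi e(\varepsilon^2/n+\sigma^2))$. With \eqref{eq:stirling}, this proves the upper bound.

For a cell $K$ of volume $p$, the entropy power inequality \cite{cover} gives
\begin{align*}
-\log p+\mathsf h(Y'\mid Q=K)\ge\frac n2\log\big(1+2\pi e\sigma^2p^{-2/n}\big),
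\end{align*}
and $p^{2/n}\le2\pi e\varepsilon^2/n$ by \eqref{eq:stirling}. It remains to show $\mathsf h(Y')\le3n\sigma$. Each coordinate of $Y'$ has mean distance at most $\sigma^2/2$ from $[0,1]$. Comparison with the density $e^{-\operatorname{dist}(\xi,[0,1])/\sigma}/(1+2\sigma)$ bounds its entropy by $\log(1+2\sigma)+\sigma/2\le3\sigma$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:nested}
There are absolute constants $c,\ell_0>0$ with the following property. Let $\sqrt n\le\Delta\le n/100$. For all small $\varepsilon$, let $\cP(\varepsilon)$ be an $(\varepsilon,e^\Delta)$-partition, where $\cP(\varepsilon)$ refines $\cP(\varepsilon')$ whenever $\varepsilon<\varepsilon'$. Then
\begin{align}
\Delta\ge c\,\frac{n\log^2\ell}{\ell}\label{eq:main}
\end{align}
holds with $\ell=\Delta$. If the refinements are made by $\beta$-balanced splits, then \eqref{eq:main} also holds with $\ell=\max(\ell_0,\log(1/\beta))$, provided that $\ell\le n$.
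\begin{proof}
In both cases, $\ell_0\le\ell\le n$. Counting cells gives, for $\xi\ge0$,
\begin{align}
\Prob\big(\vol\cP(\varepsilon)[X]<e^{-\Delta-\xi}\omega_n\varepsilon^n\big)\le e^{-\xi}.\label{eq:small}
\end{align}

\emph{Step 1: short refinements.} We join $\cP(e\varepsilon)$ to $\cP(\varepsilon)$ by a chain of at most $4n/\ell$ refinements, each satisfying
\begin{align}
\Prob(S_0>2\ell+\xi)\le e^{-\xi}\quad\text{for all }\xi\ge0.\label{eq:tail}
\end{align}

For $\ell=\Delta$, use the partitions $\cP(e^{i/m}\varepsilon)$ for $i=m,\dots,0$, where $m=\lceil n/\ell\rceil$. In the refinement that ends at radius $\varepsilon'$, every parent cell has volume at most $e^\ell\omega_n\varepsilon'^n$. So, \eqref{eq:small} gives \eqref{eq:tail}.

In the balanced case, define the $i$-th partition for $0\le i\le\lceil2n/\ell\rceil$ as follows. Follow the splits of each $K\in\cP(e\varepsilon)$. On every branch, stop at the first cell of volume at most $e^{-i\ell}\vol K$, or at the cell of $\cP(\varepsilon)$ if there is none. All these cells have volume at least $\beta e^{-i\ell}\vol K$. A cell of the preceding partition that is split further has volume at most $e^{-(i-1)\ell}\vol K$. Hence, $S_0\le2\ell$. One last refinement leads to $\cP(\varepsilon)$. It splits only cells of volume at most $e^{-2n}\vol K\le e^{-\Delta}\omega_n\varepsilon^n$, so \eqref{eq:small} again gives \eqref{eq:tail}.

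By \eqref{eq:tail} and \eqref{eq:moment}, every refinement in the chain has $\E S_\tau^2\le20\ell^2$ for all $\tau$.

\emph{Step 2: many refinements have a large surprise.} For each integer $0\le j\le\frac18\log\ell$, take the chain from $\cP(e^{j+1}\varepsilon)$ to $\cP(e^j\varepsilon)$, and set
\begin{align*}
\tau_j=\frac{n}{e^{2j}\varepsilon^2}\ge\frac{n}{\ell^{1/4}\varepsilon^2}.
\end{align*}
Fix $\varepsilon$ so small that all these partitions exist and $3n/\sqrt{\tau_j}\le1$. Summing over the refinements of chain $j$, Lemma \ref{lem:entropy} gives
\begin{align*}
\sum\E S_{\tau_j}\ge\frac n2\log\frac2{1+e^{-2}}-1-\Delta-\log n\ge\frac n4.
\end{align*}
Surprises below $\ell/32$ contribute at most $n/8$ to this sum. Since $\sum\E S_{\tau_j}^2\le80n\ell$, the Cauchy--Schwarz inequality yields
\begin{align*}
\sum\Prob(S_{\tau_j}\ge\ell/32)\ge\frac{(n/8)^2}{80n\ell}=\frac n{5120\,\ell}.
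\end{align*}
Let $\tau_*=\sqrt\ell\,n/\varepsilon^2$ and $\tau\in[\tau_*,2\tau_*]$. For $\ell_0$ large,
\begin{align*}
\frac{\tau_j}{2\tau}\cdot\frac\ell{32}\ge\frac{\ell^{1/4}}{128}\ge\ell^{1/8}.
\end{align*}
By \eqref{eq:persist}, each chain has $\sum\Prob(1+S_\tau\ge\ell^{1/8})\ge n/(10240\,\ell)$. There are at least $\frac18\log\ell$ chains. Hence, for an absolute $c_1>0$,
\begin{align}
\sum_{\text{all chains}}\E\log(1+S_\tau)\ge c_1\frac{n\log^2\ell}\ell,\qquad\tau\in[\tau_*,2\tau_*].\label{eq:gain}
\end{align}

\emph{Step 3: comparison of two noise levels.} Concatenate the chains, and prepend the refinement from $\{\Omega\}$ to their coarsest partition. The expected surprises then sum to $H_\tau=H_\tau(\cP(\varepsilon))$. Apply \eqref{eq:drift} on $[\tau_*,2\tau_*]$ to every refinement, sum, and divide by $\tau_*$. By \eqref{eq:gain},
\begin{align*}
2H_{2\tau_*}-H_{\tau_*}\ge\frac{c_1}{24}\cdot\frac{n\log^2\ell}\ell.
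\end{align*}
On the other hand, Lemma \ref{lem:entropy} and $\xi-\xi^2/2\le\log(1+\xi)\le\xi$ give
\begin{align*}
2H_{2\tau_*}-H_{\tau_*}\le\Big(\frac n{2\sqrt\ell}+2\Delta+2\log n\Big)-\Big(\frac n{2\sqrt\ell}-\frac n{4\ell}-1\Big)\le\frac n{4\ell}+3\Delta.
\end{align*}
For $\ell_0$ large, the term $n/(4\ell)$ is at most half of the lower bound, and \eqref{eq:main} follows.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
Every horizon-free branch-and-bound algorithm $\mathcal A$ satisfies
\begin{align*}
\kappa(\mathcal A)\ge1+c\frac{\log n}{\sqrt n}.
\end{align*}
Thus, Theorem \ref{thm:upper} is optimal up to the value of $C$. If $\mathcal A$ is $\beta$-balanced and $n\ge n_0(\beta)$, then
\begin{align*}
\kappa(\mathcal A)\ge1+c\frac{\log^2\ell}{\ell},\qquad\ell=\max(\ell_0,\log(1/\beta)).
\end{align*}
In particular, equal-volume bisection loses a factor that is bounded away from $1$ as $n\to\infty$.
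\begin{proof}
Assume that $\kappa(\mathcal A)$ is finite, take $\kappa>\kappa(\mathcal A)$, and run $\mathcal A$ on $f\equiv0$. For all large $T$, each cell of $\cP_T$ lies in a ball of radius $\kappa\rho_T$. For small $\varepsilon$, let
\begin{align*}
\cP(\varepsilon)=\cP_T,\qquad T=\big\lceil\kappa^n/(\omega_n\varepsilon^n)\big\rceil.
\end{align*}
These are nested $(\varepsilon,e^\Delta)$-partitions with $\Delta=\max(\sqrt n,\log(2\kappa^n))$. If $\Delta>n/100$, then $\log\kappa\ge1/200$, which suffices for both claims.

Otherwise, \eqref{eq:main} with $\ell=\Delta$ gives $\Delta^2\ge\frac c4n\log^2n$. In the balanced case, it also gives $\Delta\ge cn\log^2\ell/\ell$ for the stated $\ell$. For large $n$, these bounds exceed $\sqrt n$, so they apply to $n\log\kappa+\log2$. We conclude by using $\kappa\ge1+\log\kappa$, decreasing $c$, and letting $\kappa\downarrow\kappa(\mathcal A)$.
\end{proof}
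\end{theorem}

\begin{remark}
The lower bound allows adaptive cuts, arbitrary query points, and splits into many convex parts at once. It concerns the certified regret $\bar r_T$. It does not limit algorithms that discard their partition or combine several evaluations to bound one cell.
\end{remark}

\begin{corollary}
The infimum of all $D$ for which $[0,1]^n$ has nested $(\varepsilon,D)$-partitions for all small $\varepsilon$ is $\exp(\Theta(\sqrt n\log n))$. The same holds if all refinements must be made by successive hyperplane cuts.
\begin{proof}
The lower bound is Lemma \ref{lem:nested} with $\ell=\Delta=\max(\sqrt n,\log D)$, unless $\Delta>n/100$, in which case it is immediate. For the upper bound, take the first $\cQ_j$ of Lemma \ref{lem:hierarchy} with $\varepsilon_j\le\varepsilon$. This increases the density by at most $\lambda^n\le e^{q/2}$.
\end{proof}
\end{corollary}

\end{document}
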